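# Exact Repair at the Capacity of Clustered Distributed Storage with Scarce Cross-Cluster Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of clustered distributed storage found by Sohn, Choi, Yoon and Moon assumes functional repair. This paper determines when exact repair reaches it, in the regime of scarce cross-cluster bandwidth. There are $n$ nodes of size $\alpha$ in $L$ clusters of $n_I\ge2$ nodes, and any $k$ nodes recover the file, where $2n_I\le k<n$. In a repair, each surviving node sends $\beta_I$ within a cluster or $\beta_c\le\beta_I$ across clusters. Put $D=n-k+\lfloor k/n_I\rfloor-1$. For $0<\beta_c\le\alpha/(n-1)$, exact repair achieves capacity if and only if either $\alpha$ is at least the total repair bandwidth, or
$$\beta_I\ \ge\ \alpha-\max\{D/2,\ D-L+1\}\,\beta_c .$$
Two new linear codes attain the two branches of the maximum. The converse covers nonlinear codes and arbitrarily large files.

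## I. Introduction

Data centers protect files against node failures by spreading erasure-coded data over many racks. Rebuilding a lost node creates traffic both inside and between racks, and the links between racks are usually the bottleneck. Sohn, Choi, Yoon and Moon [1], [2] therefore extended the distributed storage system (DSS) of Dimakis et al. [3] by giving the two kinds of link separate bandwidths $\beta_I$ and $\beta_c$. They computed the capacity, and from it the amount of intra-cluster traffic needed to bring cross-cluster traffic to its minimum.

Their analysis lets a replacement node store something different from the node it replaces. Practical systems generally restore the lost data exactly. The question is how much of the trade-off between the two bandwidths survives this requirement.

*Main Contributions:* Assume $n_I\ge2$, $k\ge2n_I$ and $\beta_I\ge\beta_c$. We answer the question for $0<\beta_c\le\alpha/(n-1)$. In this range a cross-cluster link carries no more than a link of a non-clustered minimum-bandwidth code with the same node size.

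Exact repair reaches the minimum cross-cluster traffic of [1] throughout this range. Compared with functional repair, it needs precisely $\min\{D/2,L-1\}\beta_c$ more from each intra-cluster helper. The capacity-achieving parameters thus include a full-dimensional set of interior points. For each ratio $0<\kappa=\beta_c/\beta_I\le1/(n-1)$, every point of the storage–bandwidth curve is classified as achievable or not.

Outside this range the penalty can be much larger. At $\alpha=D\beta_c$, achieving capacity with exact repair takes exactly $D$ times the intra-cluster bandwidth that functional repair takes.

*Related works:* The closest work is by Sohn, Choi and Moon [4], [5]. They give exact-repair codes for this model at the minimum-bandwidth (MBR) point, and at the minimum-storage (MSR) point when $\kappa=0$ or $\kappa\ge1/(n-k)$. Their constructions do not cover interior points, or the MSR point for $0<\kappa<1/(n-k)$. Prakash, Abdrashitov and Médard [6] determine the local helper bandwidth needed under functional repair in a different model, where data is collected from whole clusters and helper clusters pool their data.

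Without clusters, exact repair misses the cut-set bound at interior points, except near the MSR point [7], [8]. Tian recently determined the non-clustered exact-repair trade-off for all codes when there are $k$ helpers [9], and for linear codes in general [10]. These results concern a single bandwidth parameter.

Our converse starts from the equality conditions of the cut-set bound, following Shah et al. [7]. The new steps confine dependencies to pairs of clusters and then compare the two directions of a cross-cluster link. Our codes use disjoint parity checks as in layered codes [11], checks on cluster sums as in [6], and extra parities linking different layers in the spirit of [12], [13].

*Organization:* Section II gives background and Section III states the problem. Section IV proves the main theorem. Section V discusses the feasible resources, and Section VI concludes.

## II. Background

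### A. Exact Repair

A uniformly distributed file of entropy $\mathcal M$ is encoded into node contents $W_1,\dots,W_n$, any $k$ of which determine it. When node $i$ fails, every other node $j$ sends a message $S_{j\to i}$ computed from $W_j$. The repair is *exact* if these messages determine $W_i$. For a set $P$ of nodes, write $W_P=(W_j)_{j\in P}$ and $S_{P\to i}=(S_{j\to i})_{j\in P}$. We abbreviate $P\setminus\{j\}$ to $P-j$.

### B. Entropy Notation

We write $X\preceq Y$ when $H(X|Y)=0$. Variables are called *independent* when their joint entropy is the sum of their entropies. The converse uses only monotonicity and submodularity of $H$, so it also applies to limits of normalized entropy functions.

## III. System Model

### A. Clustered Storage and Its Capacity

The nodes form $L$ clusters of size $n_I=n/L$. Let $\beta_{ji}=\beta_I$ if nodes $j$ and $i$ share a cluster, and $\beta_{ji}=\beta_c$ otherwise. A code with resources $(\alpha,\beta_I,\beta_c)$ satisfies $H(W_i)\le\alpha$ and $H(S_{j\to i})\le\beta_{ji}$. The traffic per repair is $\gamma=\gamma_I+\gamma_c$, where $\gamma_I=(n_I-1)\beta_I$ and $\gamma_c=(n-n_I)\beta_c$.

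Throughout, $n_I\ge2$ and $2n_I\le k<n$. Define
$$q=\lfloor k/n_I\rfloor,\quad r=n-k,\quad D=r+q-1,\quad \rho=D-L+1,\quad \theta=\max\{D/2,\rho\}.$$
Then $2\le q\le L-1$. Any $k$ nodes leave at least $L-q$ clusters incomplete, so $\rho=r-(L-q)\ge0$.

The following definition combines the horizontal selection and vertical ordering of [1].

**Definition 1.** Select $q$ whole clusters and $k-qn_I$ nodes of one further cluster. Number the selected nodes within each cluster $1,2,\dots$ in any way. A *vertical order* $v_1,\dots,v_k$ lists the nodes numbered 1 in any order, then those numbered 2, and so on.

If $v_i$ has number $c_i$, its weight is
$$\omega_i=\sum_{j\notin\{v_1,\dots,v_i\}}\beta_{jv_i}=(n-i)\beta_c+(n_I-c_i)(\beta_I-\beta_c).$$
The weights do not depend on the choices made. For $\beta_I\ge\beta_c>0$ they strictly decrease, and
$$\omega_1=\gamma,\quad \omega_2=\gamma-\beta_c,\quad \omega_{k-q}=\beta_I+D\beta_c,\quad \omega_{k-q+i}=(D+1-i)\beta_c\ \ (1\le i\le q).\tag{1}$$
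Theorem 1 of [1], [2] states that, for $\beta_I\ge\beta_c$, the functional-repair capacity is
$$\mathcal C=\sum_{i=1}^k\min\{\alpha,\omega_i\}.$$
By (1),
$$\mathcal C\le\Phi(\alpha,\beta_c):=(k-q)\alpha+\Big(qD-\binom q2\Big)\beta_c,\tag{2}$$
with equality exactly when $D\beta_c\le\alpha\le\beta_I+D\beta_c$.

### B. Problem Formulation

The *exact-repair capacity* $\mathcal C_E$ is the supremum of $\mathcal M/\lambda$ over all $\lambda>0$ and all exact-repair codes with resources $(\lambda\alpha,\lambda\beta_I,\lambda\beta_c)$. Running codes side by side on independent files shows that nonnegative combinations of achievable tuples $(\alpha,\beta_I,\beta_c,\mathcal M)$ are achievable in this sense.

Every exact-repair code satisfies
$$H(W_{v_i}\mid W_{v_1},\dots,W_{v_{i-1}})\le\min\{\alpha,\omega_i\},\tag{3}$$
so $\mathcal C_E\le\mathcal C$. We seek the resources for which $\mathcal C_E=\mathcal C$.

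## IV. Exact Repair at Capacity

### A. Frames and Equality Conditions

In this subsection, suppose that $\beta_I\ge\beta_c>0$, $(r+1)\beta_c\le\alpha<\gamma$ and $\mathcal C_E=\mathcal C$.

Take codes with $\mathcal M/\lambda\to\mathcal C$. The joint entropies of the finitely many variables $W_i,S_{j\to i}$, divided by $\lambda$, are bounded. They therefore converge along a subsequence, and $H$ now denotes the limit. It satisfies all the storage, bandwidth and repair constraints, and $H(W_K)=\mathcal C$ for every set $K$ of $k$ nodes.

Let $t$ be the number of indices $i$ with $\omega_i>\alpha$. By (1), $1\le t\le k-2$.

**Definition 2.** The *frame* of a vertical order is the partition of the nodes into $T=\{v_1,\dots,v_t\}$, $U=\{v_{t+1},\dots,v_k\}$ and the set $R$ of unselected nodes. For $b\in U$, put $N_b=(U\cup R)-b$.

Let $a\in A$ and $b\in B$, where $A$ and $B$ are distinct clusters. We use three facts.

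- **(F1)** For each $j\notin A\cup B$, some frame has $a,b\in U$ and $j\in R$. Indeed, select $q$ whole clusters that include $A$ and $B$ but not the cluster of $j$, avoid $j$ among the remaining selected nodes, and list $a,b$ last. Such a $j$ exists because $L\ge3$.
- **(F2)** If $t<k-q$ and $j$ is a third node of $A\cup B$, some frame has $a,b,j\in U$. Indeed, list $a,b$ last and make $j$ the last node numbered $n_I-1$.
- **(F3)** If $t=k-q$, then $U$ consists of one node from each wholly selected cluster. The rest of these clusters lies in $T$, and every cluster meets $U\cup R$.

**Proposition 1.** *Equality holds in (3). Moreover, in every frame and for distinct $a,b\in U$:*

*(a) The variables $W_i$ $(i\in T)$ and $S_{j\to b}$ $(j\in N_b)$ are independent, with entropies $\alpha$ and $\beta_{jb}$ respectively. Also $H(W_b|W_T)=\sum_{j\in N_b}\beta_{jb}$.*

*(b) $S_{a\to b}\preceq(W_T,W_b)$.*

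*(c) If $X\preceq(W_T,W_a)$ and $X\preceq(W_T,W_b)$, then $X\preceq(W_T,S_{a\to b})$.*

*Proof.* Both sides of (3) sum to $\mathcal C$, which gives the first claim.

List $U$ in any order $u_1,u_2,\dots$, and put $P_i=R\cup\{u_l:l>i\}$. By the chain rule and exact repair,
$$\begin{aligned}\mathcal C&=H(W_T)+\sum_iH(W_{u_i}\mid W_T,W_{u_1},\dots,W_{u_{i-1}})\\&\le H(W_T)+\sum_iH(S_{P_i\to u_i}\mid W_T,W_{u_1},\dots,W_{u_{i-1}})\\&\le t\alpha+\sum_i\sum_{j\in P_i}\beta_{ju_i}.\end{aligned}$$
The double sum counts each link within $U$, and each link between $U$ and $R$, once. It is therefore independent of the order and equals $\sum_{i>t}\omega_i$. So the last line equals $\mathcal C$, and every inequality is tight term by term.

Taking $u_1=b$ gives (a), together with $H(W_b|W_T)=H(S_{N_b\to b}|W_T)$. Since $W_b\preceq(W_T,S_{N_b\to b})$, it follows that $S_{N_b\to b}\preceq(W_T,W_b)$. This proves (b).

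Comparing an order that starts with $a$ and an order that starts with $b,a$ gives $I(W_a;W_b|W_T)=\beta_{ab}$. By (a) and (b), $I(S_{a\to b};W_b|W_T)=\beta_{ab}$ as well. Hence $I(W_a;W_b|W_T,S_{a\to b})=0$. This quantity is at least $H(X|W_T,S_{a\to b})$, which proves (c). ∎

The next proposition combines information from different frames.

**Proposition 2.** *Let $b$ be a node and $O$ a set of other nodes, and suppose $X\preceq(Y,S_{O\to b})$. Suppose that for each $j\in O$ there is a frame with $b\in U$, $j\in N_b$ and $(X,Y)\preceq(W_T,S_{N_b-j\to b})$. Then $X\preceq Y$.*

*Proof.* In the frame chosen for $j$, the collection $(W_T,S_{N_b-j\to b})$ also determines $S_{O-j\to b}$. By Proposition 1(a), it is independent of $S_{j\to b}$. Therefore
$$H(X|Y)=I(X;S_{O\to b}|Y)\le\sum_{j\in O}I(S_{j\to b};X,Y,S_{O-j\to b})=0.\qquad∎$$

### B. Two Lemmas Behind the Main Theorem

The first lemma is the converse. It holds in a wider range than the main theorem requires.

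**Lemma 1.** *Suppose $\beta_I\ge\beta_c>0$, $(r+1)\beta_c\le\alpha<\gamma$ and $\mathcal C_E=\mathcal C$. Then $\alpha\ge D\beta_c$ and*
$$\alpha-\beta_I\le\min\{\theta\beta_c,\ D(\alpha-D\beta_c)\}.$$

*Proof.* Throughout, $A$ and $B$ are distinct clusters, $a,a'$ are distinct nodes of $A$, and $b,b'$ are distinct nodes of $B$. By (F1) and Proposition 1(a), every cross-cluster message has entropy $\beta_c$.

**Step 1: A dependency within two clusters.** In any frame with $a,b\in U$, Proposition 1(b) gives $S_{b\to a}\preceq(W_T,W_a)$. Since $S_{b\to a}\preceq W_b$, part (c) gives
$$S_{b\to a}\preceq(W_T,S_{a\to b}).\tag{4}$$
The messages sent to $b$ determine $W_b$ and hence $S_{b\to a}$. Apply Proposition 2 with $O$ the complement of $A\cup B$, using (F1) and (4). This gives
$$S_{b\to a}\preceq S_{(A\cup B)-b\to b}.\tag{5}$$

**Step 2: $t=k-q$.** Whenever $S_{b\to a}\preceq Z$, we have
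$$H(W_b|Z)\le H(W_b|S_{b\to a})\le\alpha-\beta_c.\tag{6}$$

Suppose $t<k-q$. By (F1), (F2) and (4), Proposition 2 applies with $O$ the set of all nodes other than $a,b$. Thus $S_{b\to a}\preceq S_{a\to b}\preceq W_a$. Take $(a,b)=(v_1,v_2)$. Equality in (3) gives $H(W_b|W_a)=\min\{\alpha,\gamma-\beta_c\}>\alpha-\beta_c$, contradicting (6).

Suppose $t>k-q$, so that $\alpha<D\beta_c$. Take $(a,b)=(v_{k-q+1},v_{k-q+2})$, and let $Z$ be the contents of the nodes listed before $b$. These nodes include $(A\cup B)-b$, so (5) gives $S_{b\to a}\preceq Z$. Equality in (3) gives $H(W_b|Z)=\min\{\alpha,(D-1)\beta_c\}>\alpha-\beta_c$, again contradicting (6).

Hence $t=k-q$ and $\alpha\ge D\beta_c$. From now on (F3) applies.

**Step 3: One helper's messages to two nodes of a cluster.** Put $Z=(W_{B-b},S_{A-a\to b})$. In a frame with $a,b\in U$ we have $Z\preceq W_T$, so $H(S_{b\to a}|Z)=\beta_c$. By (5), $S_{b\to a}\preceq(Z,S_{a\to b})$. Thus
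$$H(S_{a\to b}|Z,S_{b\to a})=H(S_{a\to b}|Z)-\beta_c\le0,$$
and consequently
$$S_{a\to b}\preceq(W_B,S_{A-a\to b}).\tag{7}$$

In a frame with $a,b'\in U$, (7) gives $S_{a\to b}\preceq(W_T,W_{b'})$. Proposition 1(c) then gives
$$S_{a\to b}\preceq(W_T,S_{a\to b'}).\tag{8}$$
Define
$$V=(W_{B-b'},\ S_{A-a\to b},\ S_{A-a\to b'}),$$
so that $V\preceq W_T$ in every such frame. With $O$ the complement of $A\cup B$, the collection $(V,S_{a\to b'},S_{O\to b'})$ determines $W_{b'}$. By (7), it also determines $S_{a\to b}$. Proposition 2 for the node $b'$, with (F1) and (8), now yields
$$S_{a\to b}\preceq(V,S_{a\to b'}).\tag{9}$$

**Step 4: The two directions of a link.** Define
$$\eta(a;b,b')=H(S_{a\to b'}|S_{a\to b}),\qquad \xi(a;b,b')=H(S_{a\to b'}|S_{a\to b},V).$$
Clearly $0\le\xi(a;b,b')\le\eta(a;b,b')$. We claim that
$$\xi(a;b,b')+\eta(b;a,a')\le\beta_c.\tag{10}$$

Let $G=(W_{A-a},W_{B\setminus\{b,b'\}})$ and $E=(G,W_a)$. Then $V\preceq(G,W_b)$. A frame with $a,b\in U$ shows that $H(S_{a\to b}|G)=\beta_c$. Using (9),
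$$\begin{aligned}\xi(a;b,b')&=H(S_{a\to b'}|V)-H(S_{a\to b}|V)\\&\le H(S_{a\to b}|G)-H(S_{a\to b}|G,W_b)\ \le\ I(W_b;E).\end{aligned}$$

For any $c\in A$, take a frame with $c,b'\in U$. Then $b\in T$, so $W_b$ is independent of $Q=(W_{T-b},S_{N_c\to c})$. Repair of $c$ gives $E\preceq(Q,S_{b\to c})$. Hence $I(W_b;E|S_{b\to c})=0$. Using this first with $c=a$ and then with $c=a'$,
$$I(W_b;E)=I(S_{b\to a};E)\le I(S_{b\to a};S_{b\to a'})=\beta_c-\eta(b;a,a').$$
This proves (10).

Next take a frame with $a,b\in U$. By (8) with $b$ and $b'$ exchanged, and by Proposition 1(a),
$$\eta(a;b,b')=I(S_{a\to b'};W_T|S_{a\to b})\le I(W_a;W_T)\le\alpha-D\beta_c.\tag{11}$$

**Step 5: The intra-cluster message.** Take a frame with $b'\in U$, and put $N=N_{b'}$. Then $b\in T$, and $N$ consists of $D$ nodes outside $B$. Since $W_b\preceq(W_{T-b},S_{b'\to b},S_{N\to b})$,
$$\alpha+H(S_{N\to b}|W_T)=H(W_b,S_{N\to b}|W_{T-b})\le\beta_I+D\beta_c.$$
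On the other hand,
$$D\beta_c=H(S_{N\to b'}|W_T)\le H(S_{N\to b}|W_T)+H(S_{N\to b'}|W_T,S_{N\to b}).$$
Adding the two inequalities gives
$$\alpha-\beta_I\le H(S_{N\to b'}|W_T,S_{N\to b}).\tag{12}$$

By (F3), we can choose $N^*\subseteq N$ with exactly one node from each of the $L-1$ clusters other than $B$. Expand (12) by the chain rule, taking the nodes of $N^*$ last. For $a\in N^*$, the conditioning then determines $S_{a\to b}$ and the collection $V$ belonging to $(a;b,b')$. Therefore
$$\alpha-\beta_I\le\sum_{j\in N\setminus N^*}\eta(j;b,b')+\sum_{a\in N^*}\xi(a;b,b').\tag{13}$$
The first sum has $\rho$ terms.

Let $\bar\eta$ and $\bar\xi$ be the averages over all triples $(a;b,b')$. The permutations that preserve the partition into clusters map frames to frames and act transitively on these triples. Averaging (13) and (10) over them gives
$$\alpha-\beta_I\le\rho\bar\eta+(L-1)\bar\xi,\qquad \bar\eta+\bar\xi\le\beta_c,\qquad 0\le\bar\xi\le\bar\eta.$$
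Since $D=\rho+L-1$,
$$\alpha-\beta_I\le\rho(\bar\eta-\bar\xi)+\tfrac D2\cdot2\bar\xi\le\theta(\bar\eta+\bar\xi)\le\theta\beta_c.$$
Also $\alpha-\beta_I\le D\bar\eta\le D(\alpha-D\beta_c)$ by (11). ∎

The last step has two extreme cases, $(\bar\eta,\bar\xi)=(\beta_c/2,\beta_c/2)$ and $(\beta_c,0)$. They motivate Codes I and II of the second lemma. Code 0 is the locally repairable code used in [4].

**Lemma 2.** *Over every sufficiently large finite field, there are linear exact-repair codes with the following parameters, measured in field symbols. In each row, $\mathcal M=\Phi(\alpha,\beta_c)$.*

| Code | $\alpha$ | $\beta_I$ | $\beta_c$ | $\mathcal M$ |
|---|---|---|---|---|
| 0 | $1$ | $1$ | $0$ | $k-q$ |
| I | $n+D$ | $n$ | $2$ | $k\alpha-qk$ |
| II | $n-1$ | $n-1-\rho$ | $1$ | $k\alpha-q(k-q)-\binom q2$ |
| III | $D$ | $D$ | $1$ | $k\alpha-\binom q2$ |

*Proof.* The identity $\mathcal M=\Phi$ follows by substituting $D=n-1-(k-q)$ in (2).

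**Reduction to one data collector.** In each scheme below, the node contents are linear functions of a vector of input symbols. Their coefficients are polynomials in some design parameters, and repair works for all parameter values. It suffices to find, for each $k$-set $K$ separately, parameter values for which the contents of $K$ have rank at least $\mathcal M$.

To see this, let the input vector be $\Gamma$ times a file of $\mathcal M$ symbols, where $\Gamma$ is a matrix of indeterminates. For each $K$, some $\mathcal M\times\mathcal M$ minor of the map from the file to $W_K$ is then a nonzero polynomial in $\Gamma$ and the parameters. The product of these minors has degree bounded independently of the field. Over a large field it is nonzero at some point, and this point serves every $K$.

Fix $K$. Call a cluster *full* if it lies in $K$. Let $f$ be the number of full clusters, and put $\delta=q-f\ge0$. In each other cluster, choose one node outside $K$ as its *pivot*. Let $J$ be the set of remaining nodes outside $K$. Then
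$$|J|=r-(L-f)=\rho-\delta.$$

Each scheme has *base symbols*, split into disjoint groups. Each group satisfies one parity check and is otherwise unconstrained. The rank of a set of base symbols is thus its size minus the number of whole groups it contains.

**Code 0.** Each node stores one symbol, and the symbols in each cluster sum to zero. Repair is local, and the rank on $K$ is $k-f\ge k-q$.

**Code I.** A node $a\in A$ stores base symbols $u_{a,b}$ for all $n$ nodes $b$, and $w_{a,B}$ for all clusters $B\ne A$. For each cluster $A$ and node $b$, impose
$$\sum_{a\in A}u_{a,b}=\begin{cases}0,&b\in A,\\ w_{b,A},&b\notin A.\end{cases}\tag{14}$$
Each node $b$ also stores $\rho$ linear combinations of $(u_{j,b})_{j\ne b}$, whose coefficients are design parameters. Thus $\alpha=n+L-1+\rho=n+D$.

To repair $b\in B$, each other node of $B$ sends its $n$ symbols of type $u$. Each $a\notin B$ sends $u_{a,b}$ and $w_{a,B}$. The checks (14) for the cluster $B$ give all $u_{b,c}$, and those for the node $b$ give all $w_{b,A}$. The $\rho$ combinations are recomputed from the downloaded symbols.

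The base symbols of $K$ contain $fk$ whole groups. Each symbol $u_{j,b}$ with $j\in J$ and $b\in K$ shares its group with a symbol of a pivot. These symbols are therefore independent modulo the base symbols of $K$. Choose the combinations at each $b\in K$ to include $u_{j,b}$ for all $j\in J$. The rank on $K$ is then at least
$$k(n+L-1)-fk+k(\rho-\delta)=k\alpha-qk.$$

**Code II.** A node $a\in A$ stores, as base symbols, a vector $x_a$ of length $k-q$ and a symbol $y_{a,B}$ for each $B\ne A$. Impose
$$\sum_{a\in A}x_a=0,\qquad \sum_{a\in A}y_{a,B}=\sum_{b\in B}y_{b,A}=:\sigma_{AB}.\tag{15}$$
To repair $b\in B$, each other node of $B$ sends all its base symbols. A node $a$ in a cluster $A\ne B$ sends the single symbol
$$y_{a,B}+\langle g_{A,b},x_a\rangle,\tag{16}$$
where the vectors $g_{A,b}$ are design parameters. Besides its base symbols, $b$ stores $\rho$ linear combinations of the symbols it would download, again with design parameters as coefficients. Thus $\alpha=k-q+L-1+\rho=n-1$ and $\beta_I=\alpha-\rho$.

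The first check in (15) recovers $x_b$. The messages (16) from $A$ sum to $\sigma_{AB}$, which recovers $y_{b,A}$. The combinations are recomputed, so repair is exact.

The base symbols of $K$ have rank $k(\alpha-\rho)-f(k-q)-\binom f2$. Modulo them, the base symbols of $J$ and the sums $\sigma_{AB}$ for pairs of non-full clusters are jointly independent. This is because every group meeting $J$ contains a pivot's symbol, and the group of two non-full clusters contains two. We place these new quantities in the $\rho$ extra positions of the nodes of $K$, in two stages.

First consider a non-full cluster $A$. Since $|K\setminus A|>(q-1)n_I$, we can choose a set $P_A\subseteq K\setminus A$ of $q$ nodes in distinct clusters. Choose a bijection $\pi_A:K\setminus P_A\to\{1,\dots,k-q\}$. Set $g_{A,b}=0$ for $b\in P_A$. For the other $b\in K\setminus A$, let $g_{A,b}$ be the unit vector with index $\pi_A(b)$. From $j\in J\cap A$, a node $b\in K$ in cluster $B$ then downloads
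$$\begin{cases}y_{j,B},&b\in P_A,\\ y_{j,B}+x_j[\pi_A(b)],&b\notin P_A,\ B\ne A,\\ x_j[\pi_A(b)],&B=A.\end{cases}$$
For each $j$, these $k$ forms in the base symbols of $j$ are linearly independent. Let each $b\in K$ store its form for every $j\in J$. This adds rank $k(\rho-\delta)$ and leaves $\delta$ positions unused at each node.

Second, suppose $\delta>0$. The non-full clusters hold at least $\delta n_I$ nodes of $K$, so at least $\delta+1$ of them meet $K$. Choose $b_0,\dots,b_\delta\in K$ in distinct non-full clusters $B_0,\dots,B_\delta$. Let $b_i$ store $\sigma_{B_iB_l}$ for all $l>i$. These sums are combinations of its downloads, and they add rank $\binom{\delta+1}2$.

The total rank is at least
$$k\alpha-k\delta-f(k-q)-\binom f2+\binom{\delta+1}2=k\alpha-q(k-q)-\binom q2,$$
where we used $f=q-\delta$ and $\binom q2-\binom f2=q\delta-\binom{\delta+1}2$.

**Code III.** Keep only the base symbols $y_{a,B}$ and their checks from (15). Each node $b$ also stores a vector $z_b$ of length $\rho$. For each cluster $B$, require $\sum_{b\in B}z_b$ to equal $\rho$ linear combinations of $(y_{a,B})_{a\notin B}$, with design parameters as coefficients. The $z_b$ are otherwise unconstrained.

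A node of $B$ is repaired from the other nodes of $B$ and the symbols $y_{a,B}$, $a\notin B$. For each full $B$, choose the combinations to include $y_{j,B}$ for all $j\in J$. The rank on $K$ is then at least
$$kD-\binom f2-f\delta\ \ge\ kD-\binom q2.\qquad∎$$

### C. Main Theorem: When Exact Repair Achieves Capacity

**Theorem 1.** *Let $n_I\ge2$, $2n_I\le k<n$, $\beta_I\ge\beta_c$ and $0<\beta_c\le\alpha/(n-1)$. Then $\mathcal C_E=\mathcal C$ if and only if*
$$\alpha\ge\gamma\qquad\text{or}\qquad\beta_I\ge\alpha-\max\{D/2,\ D-L+1\}\,\beta_c.$$
*When equality holds, linear codes suffice.*

*Proof.* Since $n-1\ge r+1$, necessity follows from Lemma 1.

Suppose $\alpha\ge\gamma$. This is the known MBR case [5], [7]. After scaling and rounding, let each pair of nodes $i,j$ share $\beta_{ij}$ symbols of its own. The rank on $K$ is $k\gamma-\sum_{\{i,j\}\subseteq K}\beta_{ij}$. It is smallest when $K$ fills clusters one at a time, and it then equals $\sum_i\omega_i=\mathcal C$. The reduction in Lemma 2 gives a code.

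Suppose $\beta_I\ge\alpha-\theta\beta_c$. If $\theta=\rho$, use Code II with weight $\beta_c$. Otherwise use Code I with weight $\beta_c/2$. Since $D\le n-2$, either choice occupies at most $(n-1)\beta_c\le\alpha$ per node. Fill the remaining storage with Code 0. The result has resources $(\alpha,\alpha-\theta\beta_c,\beta_c)$. As $\Phi$ is linear, it stores $\Phi(\alpha,\beta_c)\ge\mathcal C$. ∎

If $D\le2(L-1)$, only Codes 0 and I are needed. The same proof then gives the theorem in the larger range $0<\beta_c\le2\alpha/(n+D)$.

### D. Dependence on $\kappa=\beta_c/\beta_I$

Fix $0<\kappa<1/r$. The storage–bandwidth curve of [2] runs from the MSR point, where $\alpha=\beta_I$, to the MBR point, where $\alpha=\gamma$.

**Corollary 1.** *(a) For $0<\kappa\le1/(n-1)$, the points of this curve achievable by exact repair are precisely the MBR point and those with $1\le\alpha/\beta_I\le1+\theta\kappa$.*

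*(b) For $0<\kappa\le1/(r+1)$, the MSR point is achievable by exact repair if and only if $\kappa\le1/D$.*

*Proof.* In (a), the whole curve satisfies $\alpha\ge\beta_I\ge(n-1)\beta_c$, so Theorem 1 applies. In (b), Lemma 1 gives necessity, and Codes 0 and III give sufficiency. ∎

In case (a), the first linear segment of the curve is $1\le\alpha/\beta_I\le1+D\kappa$. Exact repair covers the fraction $\theta/D$ of this interval. This is always at least one half and never the whole.

## V. Discussion on Feasible $(\alpha,\gamma_I,\gamma_c)$

### A. Intra-Cluster Cost of Minimum Cross-Cluster Traffic

Fix $\mathcal M$ and $\alpha$, and put
$$\beta_c^*=\frac{\mathcal M-(k-q)\alpha}{qD-\binom q2}.$$
Suppose $0<\beta_c^*\le\alpha/D$. By (2), $\beta_c^*$ is the least feasible cross-cluster bandwidth. Subject to $\beta_I\ge\beta_c$, functional repair attains it exactly when
$$\beta_I\ge\beta_I^F:=\max\{\beta_c^*,\ \alpha-D\beta_c^*\}.$$
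Codes 0 and III show that exact repair also attains $\beta_c^*$. Let $\beta_I^E$ be the infimum of the values $\beta_I\ge\beta_c^*$ for which it does.

**Corollary 2.** *(a) If $0<\beta_c^*\le\alpha/(n-1)$, then $\beta_I^E-\beta_I^F=\min\{D/2,L-1\}\,\beta_c^*$.*

*(b) If $\beta_c^*=\alpha/D$, then $\beta_I^E=\alpha=D\beta_I^F$.*

*Proof.* For $\beta_I\ge\beta_I^F$ we have $\mathcal C=\mathcal M$ and $\alpha\le\omega_{k-q}<\gamma$. In (a), $\beta_I^F=\alpha-D\beta_c^*$, and Theorem 1 gives $\beta_I^E=\alpha-\theta\beta_c^*$. In (b), Lemma 1 forces $\beta_I\ge\alpha$, and Code III attains this value. ∎

In case (a), the additional intra-cluster traffic per repair is at most $(n_I-1)(L-1)\beta_c^*$, which is less than $\gamma_c$.

For the system $(n,k,L)=(100,85,10)$ plotted in [1], we have $D=22$, $\theta=13$ and $\Phi=77\alpha+148\beta_c$. Corollary 2 gives the following values.

| $\mathcal M$ | $\alpha$ | $\beta_c^*$ | Least $\beta_I$, functional | Least $\beta_I$, exact |
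|---|---|---|---|---|
| 7771 | 99 | 1 | 77 | 86 |
| 1842 | 22 | 1 | 1 | 22 |

### B. Remaining Parameters

For $D\beta_c<\alpha<(n-1)\beta_c$, Lemma 1 and combinations of the four codes bound the least $\beta_I$ from both sides, but the bounds do not meet in general. The cases $\alpha<(r+1)\beta_c$, $\beta_c=0$ and $k<2n_I$ are not classified here. Where we prove $\mathcal C_E<\mathcal C$, we do not determine the value of $\mathcal C_E$.

## VI. Conclusion

For $n_I\ge2$, $k\ge2n_I$, $\beta_I\ge\beta_c$ and $0<\beta_c\le\alpha/(n-1)$, this paper found all points at which exact repair achieves the capacity of clustered distributed storage. In this range, exact repair attains the same minimum cross-cluster traffic as functional repair. The price is $\min\{D/2,L-1\}\beta_c$ more from each intra-cluster helper. Linear codes meet this price, and no code can lower it.
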